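# LQ Control with a Free Endpoint: Well-Posedness Is Not a Borel Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deterministic, time-invariant linear-quadratic (LQ) problem on an infinite horizon, with an indefinite state weight $Q$ and no stability requirement. As is customary, a control is admissible if its cost integral has a limit in $[-\infty,+\infty]$. A long-standing question asks for a necessary and sufficient condition for the optimal value to be finite. We show that no such condition can be Borel measurable in the data. There is one controllable, single-input plant with rational coefficients and control weight $R=1$ for which every coanalytic subset of $[0,1]$ is the set of well-posed problems along some segment of weights $Q$. For rational weights, well-posedness is $\Pi^1_1$-complete. The same holds with $R=0$ for another plant. In contrast, if controls may be randomized and the expected cost is used, well-posedness is equivalent to a frequency inequality and the value is given by a semidefinite program. This last result assumes controllability, $R\succ0$, and that $Q$ observes the exponentially growing modes.

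**Key words:** LQ control, free endpoint, semidefinite programming, Riccati equation, coanalytic set.

**AMS subject classification:** 49N10, 03E15, 90C22, 93C05.

## 1 Introduction

The subject of this paper is the problem

$$\text{(LQ)}\quad \min\ J(x_0,u):=\lim_{T\to\infty}J_T(x_0,u),\qquad J_T(x_0,u):=\int_0^T[x^TQx+u^TRu]\,dt, \tag{1}$$

$$\text{s.t.}\quad \dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n. \tag{2}$$

All matrices are real and constant, $(A,B)$ is controllable, $R\succeq0$, and $Q$ is symmetric but may be indefinite. Controls are locally square integrable. Nothing is required of $x(t)$ as $t\to\infty$.

If one does require $x(t)\to0$, the problem is well understood. Willems [17] solved it for $R\succ0$ by means of the Riccati equation

$$Q+A^TP+PA-PBR^{-1}B^TP=0. \tag{3}$$

For non-negative weights, Yao, Zhang and Zhou [20] replaced (3) by a semidefinite program (SDP), which allows $R$ to be singular. They also gave a convergent $\epsilon$-approximation for the case in which no optimal control exists.

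With a free endpoint, Trentelman [15] determined the value when $R\succ0$ and (3) has a negative semidefinite solution; see also Geerts [4]. That hypothesis is only sufficient for the value to be finite. Vukosavljev, Schoellig and Broucke [16], who extended the theory to stabilizable systems, record a necessary and sufficient condition as an open problem. Two examples, worked out in §7, indicate the difficulty.

**Example 1.1** Let $\dot x_1=x_2$, $\dot x_2=-x_1+u$, with running cost $u^2-x_1x_2$. Equation (3) has no negative semidefinite solution. Nevertheless the value is finite, and it is given by the SDP solution $\mathrm{diag}(\frac12,0)$.

**Example 1.2** Keep the plant and change the running cost to $u^2-4x_1x_2$. The SDP solution is now $\mathrm{diag}(2,0)$, with the same closed-loop matrix. The value is $-\infty$.

One might hope to separate such cases by a better SDP, a hierarchy of SDPs, or a limit of regularized problems. We prove that none of these can succeed in general. Tests of this kind define Borel sets of data, whereas the well-posed problems form a *non-Borel* set. In fact its one-dimensional slices are exactly the coanalytic sets. This is much stronger than undecidability, which would still leave room for a convergent hierarchy.

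Undecidability is known for many nonlinear or constrained control problems; see the survey [2] and the recent papers [8, 9, 14]. Our proof borrows three older ideas: detecting integers with periodic functions and differential equations [1, 3, 13], reaching the analytic sets through a condition that must recur infinitely often [5], and writing costs as quadratic differential forms [19]. The main new step is to force a linear system with one quadratic cost to follow a prescribed nonlinear differential system forever, with errors that decay like any prescribed power of time.

Preliminaries are collected in §2. In §3 we state the main results and reduce them to this simulation theorem, which is proved in §4 and §5. In §6 we show that randomized controls restore an algebraic criterion. The examples are treated in §7.

We end the introduction with the terminology, which is that of [16].

(i) A control is *admissible* for $x_0$ if the limit in (1) exists in $[-\infty,+\infty]$.

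(ii) The *value* $V(x_0)$ is the infimum of $J(x_0,u)$ over admissible controls.

(iii) (LQ) is *well-posed* if $V(x_0)$ is finite for every $x_0$.

## 2 The SDP and Analytic Sets

The SDP associated with (LQ) in [20] is

$$\text{(P)}\qquad \max\ \operatorname{tr}P\quad\text{s.t.}\quad \mathcal L(P):=\begin{bmatrix}R&B^TP\\ PB&Q+A^TP+PA\end{bmatrix}\succeq0 .$$

The following result is classical; see [17] and [16, Theorem 3.1].

**Lemma 2.1** *Let $R\succ0$ and let (P) be feasible. Then (P) has a greatest feasible point $P^*$, which is therefore its unique optimal solution. It is the only symmetric solution of (3) for which $A-BR^{-1}B^TP$ has its spectrum in the closed left half-plane. Moreover, $x_0^TP^*x_0$ is the infimum of $J(x_0,u)$ over trajectories with $x,u\in L^2$.*

A subset of a Euclidean space is *analytic* if it is the projection of a Borel subset of its product with a Polish space. It is *coanalytic* if its complement is analytic. We call $S\subset[0,1]^q$ *effectively analytic* if

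$$S=\{\theta\in[0,1]^q:\ \text{there is }X\in\mathbb R\text{ with }(\theta,X)\in U_j\text{ for all }j\}, \tag{4}$$

where $U_0\supset U_1\supset\cdots$ are unions of rational open boxes that one algorithm enumerates. These are the lightface $\Sigma^1_1$ sets, with Baire space identified with the irrationals in $(0,1)$.

We use the following standard facts [6, 11].

* There are analytic subsets of $[0,1]$ that are not Borel.
* There is an effectively analytic set in $[0,1]^2$ whose sections at irrational values of the second coordinate include every analytic subset of $[0,1]$.
* There are $\Sigma^1_1$-complete sets of natural numbers. Neither they nor their complements, which are $\Pi^1_1$-complete, are arithmetical.

We also use the Davis–Putnam–Robinson–Matiyasevich theorem [10]: every recursively enumerable set of integer vectors is a projection of the set of integer zeros of an integer polynomial.

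The upper bound on the complexity of well-posedness is easy.

**Proposition 2.2** *Either (LQ) is well-posed or $V\equiv-\infty$. For fixed $A,B,R$, the set of $Q$ with $V\equiv-\infty$ is analytic. It is lightface $\Sigma^1_1$ if $A,B,R$ are rational.*

**Proof.** Any state can be steered to any other at finite cost. Hence $V<+\infty$, and $V(x_0)=-\infty$ if and only if $V(0)=-\infty$. By homogeneity, the latter holds if and only if some admissible $u$ has $J(0,u)<0$. This is a Borel condition on $(Q,u)$, where $u$ ranges over the Polish space $L^2_{\rm loc}$. For rational $A,B,R$ it is arithmetical, since $J_T$ is a computable function of $(Q,u,T)$. Now project along $u$. □

## 3 Main Results

The next theorem shows that Proposition 2.2 cannot be improved.

**Theorem 3.1** *Let $S\subset[0,1]^q$ be effectively analytic. There are a controllable single-input pair $(A,B)$ and affine maps $Q(\theta)$, $P(\theta)$, all with rational coefficients, such that the following holds for $R=1$ and every $\theta\in[0,1]^q$. The matrix $P(\theta)$ is the optimal solution of (P), and these four statements are equivalent:*

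**(A)** *$\theta\in S$.*

**(B)** *For every $x_0$, some $u\in L^2$ has $J(x_0,u)=-\infty$.*

**(C)** *(LQ) is not well-posed.*

**(D)** *$V(x_0)\ne x_0^TP(\theta)x_0$ for some $x_0$.*

Thus the SDP solution depends affinely on $\theta$, and it gives the true value precisely on the complement of $S$. Taking $S$ universal yields the results announced in the abstract.

**Theorem 3.2** *There is a controllable single-input pair $(A,B)$ with rational entries such that, for $R=1$, the set $\mathcal W$ of weights $Q$ making (LQ) well-posed has the following properties.*

*(i) A subset of $[0,1]$ has the form $\{\theta\in[0,1]:Q_0+\theta Q_1\in\mathcal W\}$, with real symmetric $Q_0,Q_1$, if and only if it is coanalytic.*

*(ii) $\mathcal W$ is not Borel. For no $x_0$ is $V(x_0)$ a Borel function of $Q$.*

*(iii) The rational points of $\mathcal W$ form a $\Pi^1_1$-complete set.*

*The same is true with $R=0$ for another such pair.*

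**Proof.** Take the universal set of §2. Replace its section at second coordinate $0$ by $\{1/(j+1):j\in\mathcal K\}$, where $\mathcal K\subset\mathbb N$ is $\Sigma^1_1$-complete. The result is effectively analytic. Theorem 3.1 and Proposition 2.2 give (i) and (iii). Part (ii) follows from (i), since $\mathcal W=\{Q:V(x_0)>-\infty\}$.

For $R=0$, use $(x,u)$ as the state, $\dot u$ as the control, and $\mathrm{diag}(Q(\theta),1)$ as the state weight. The new plant is controllable. For $\theta\notin S$, the lower bound $x_0^TP(\theta)x_0$ persists. For $\theta\in S$, the trajectory of cost $-\infty$ constructed in §4 is smooth, so it remains available. □

Feasibility of a linear matrix inequality, solvability of a Riccati equation, and a rational frequency inequality are all semialgebraic conditions on the data. By (ii), no test obtained from such conditions by countable unions, intersections and limits can characterize well-posedness.

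We prove Theorem 3.1 through an intermediate object. A *differential system* is a finite list $\Pi(\theta,y,\dot y)$ of polynomials with rational coefficients, each homogeneous in $\dot y$ (degree zero is allowed). Here $y$ is a real vector, and we denote its first coordinate by $\varphi$. For a given $\theta$:

* an *exact run* is a smooth solution of $\Pi=0$ on $[0,\infty)$ with $\varphi\to+\infty$;
* a *$\beta$-run* is a $C^1$ function on a half-line such that $y=O(t)$, $\Pi(\theta,y,\dot y)=O(t^{-\beta})$, and $\varphi$ is unbounded above.

**Theorem 3.3** *For every effectively analytic $S$ there are a differential system and an integer $\beta\ge1$ such that each $\theta\in S$ has an exact run, and no $\theta\in[0,1]^q\setminus S$ has a $\beta$-run.*

**Proof.** Represent $S$ as in (4). Consider the integer tuples $(j,b,c)$, with $j\ge0$, $b\ge1$ and $c\in\mathbb Z^{q+1}$, for which the closed cube with center $c/b$ and half-side $2/b$ lies in $U_j$. By compactness of the cube, they form a recursively enumerable set. Hence they are exactly the initial parts of the integer zeros $g=(j,b,c,\dots)\in\mathbb Z^l$ of some integer polynomial $H$. Put $\beta=\deg H+4$.

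The unknowns include real functions $\varphi,X,g,\eta_0,\dots,\eta_l$ and complex functions $\zeta,\zeta_0,\dots,\zeta_l$, the latter regarded as pairs of real ones. Impose

$$\dot X=0,\qquad \dot\zeta=\mathrm i\dot\varphi\zeta,\qquad \dot\zeta_i=\mathrm i\dot\eta_i\zeta_i,\qquad |\zeta|^2=|\zeta_i|^2=1. \tag{5}$$

To require that a polynomial $f$ vanish "at $\zeta=\pm1$", we add a new unknown $h$ and the equation $f=h\,(1\mp\operatorname{Re}\zeta)$. An inequality is first turned into an equation by a squared slack variable. In this sense, require

$$\eta_i=0,\quad\zeta_i=1\qquad\text{at }\zeta=1, \tag{6}$$

and require, at $\zeta=-1$,

$$\begin{gathered}\zeta_i=1,\qquad 5\le\eta_0\le7,\qquad \eta_i=\eta_0g_i\ \ (i\ge1),\\ H(g)=0,\qquad j\ge\varphi,\qquad |b(\theta,X)-c|_\infty\le1.\end{gathered} \tag{7}$$

Let $\theta\in S$, with $X$ as in (4). Take $\varphi=t$, $\zeta=e^{\mathrm it}$ and $\zeta_i=e^{\mathrm i\eta_i}$. Near even multiples of $\pi$, set $\eta_i=0$. Near an odd multiple $t$ of $\pi$, set $\eta_0=2\pi$ and $\eta_i=2\pi g_i$, where $g$ is an integer zero of $H$ with $j>t+1$ and $|b(\theta,X)-c|_\infty\le1$. Such a zero exists because $U_j$ is open. Choose the slack variables accordingly and interpolate smoothly in between. Each $f$ vanishes near the zeros of its factor $1\mp\operatorname{Re}\zeta$, so each $h$ can be taken smooth. This is an exact run.

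Conversely, take a $\beta$-run. By (5), each of $X$, $\arg\zeta-\varphi$ and $\arg\zeta_i-\eta_i$ equals a constant plus $O(t^{1-\beta})$. Let $X_\infty$ be the limit of $X$. Since $\varphi$ is unbounded above, $\arg\zeta$ passes through every large multiple of $\pi$. At these times (6) or (7) holds with error $O(t^{1-\beta})$.

The even multiples show that the limit of $\arg\zeta_i-\eta_i$ lies in $2\pi\mathbb Z$. At the odd multiples we therefore have $\eta_i\in2\pi\mathbb Z+O(t^{1-\beta})$ and $\eta_0=2\pi+O(t^{1-\beta})$. So $g$ is within $O(t^{2-\beta})$ of an integer vector $\hat g=(\hat j,\hat b,\hat c,\dots)$. The integer $H(\hat g)$ tends to zero, and hence eventually vanishes. Also $|\hat b(\theta,X_\infty)-\hat c|_\infty\le1+o(1)$ and $\hat j\to\infty$. Thus $(\theta,X_\infty)$ belongs to every $U_j$, and $\theta\in S$. □

The second ingredient passes from differential systems to LQ problems.

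**Theorem 3.4** *Let $\Pi$ be a differential system and let $\beta\ge1$ be an integer. There are a controllable single-input pair $(A,B)$ and affine maps $Q(\theta)$, $P(\theta)$, all rational, such that for $R=1$ and every $\theta\in[0,1]^q$, the matrix $P(\theta)$ is optimal for (P), and:*

*(i) if $\theta$ has an exact run, then for every $x_0$ some $u\in L^2$ has $J(x_0,u)=-\infty$;*

*(ii) if $J(x_0,u)<x_0^TP(\theta)x_0$ for some $x_0$ and some admissible $u$, then $\theta$ has a $\beta$-run.*

**Proof of Theorem 3.1.** Apply Theorem 3.4 to the system of Theorem 3.3. Part (i) gives (A)⇒(B), and (B)⇒(C)⇒(D) is clear. Lemma 2.1 gives $V(x_0)\le x_0^TP(\theta)x_0$, so (D)⇒(A) follows from part (ii). □

## 4 Construction of the LQ Problem

The Fourier coefficients of a non-negative function are bounded by its mean. A single inequality $\Psi(t)\ge0$ can therefore enforce many approximate equations, provided they sit at different frequencies and the mean of $\Psi$ is small. We build such a $\Psi$ as a quadratic form in the state.

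Let $d_\Pi\ge1$ bound the degrees of the polynomials in $\Pi$, and put

$$k=\beta+d_\Pi+3\ge5,\qquad r=k+1,\qquad N=8r^3 .$$

**A bounded system.** For a positive function $m$ and real unknowns $\delta,\delta_1,\lambda,\lambda_1,\gamma,\gamma_1,\vartheta,Y,Z$, consider

$$\dot m=\lambda m,\qquad m^{(k)}=\gamma m, \tag{8}$$

$$\dot\delta=-\delta^2,\quad \delta=\delta_1^2,\quad \lambda=\delta\lambda_1,\quad \gamma=\delta^k\gamma_1,\quad \lambda=k\delta+Z_1, \tag{9}$$

$$\dot Y=\delta(Z-Y),\qquad \vartheta=\theta,\qquad \delta^{d_\Pi}\Pi(\vartheta,Y/\delta,Z)=0. \tag{10}$$

The intended solution is

$$\delta=1/t,\qquad m=t^ke^{\varphi},\qquad Y=y/t,\qquad Z=\dot y. \tag{11}$$

Introduce further unknowns, each a fixed polynomial in the old ones, so that every equation of (9)–(10) is either algebraic of degree at most two or has the form $\dot v_i+\lambda v_i=v_j$. Add two unknowns that are required to equal $1$. Finally, add a slack unknown and the equation

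$$\textstyle\sum_i v_i^2=R_0^2, \tag{12}$$

where the sum is over all real unknowns. Choose the integer $R_0$ so that the unknowns other than the slack have norm at most $R_0/2$ whenever the original real unknowns are bounded by $k!+1$.

Number the unknowns $v_1,\dots,v_p$, where $p\ge4$, so that $v_1=\gamma$, $v_2=\lambda$ and $v_{p-1}=v_p=1$. The parameter $\theta$ enters only the constant terms of the equations $\vartheta=\theta$.

**Assigning frequencies.** Fix a large odd integer $\Omega$, and set

$$\omega_i=\Omega+2^i,\qquad \omega_{ij}=\omega_i+\omega_j-1\qquad(1\le i\le j\le p).$$

Let $\mathcal C$ consist of the odd integers in $[-\Omega,\Omega]$ together with all $\pm\omega_i$ and $\pm\omega_{ij}$. These are distinct odd integers. To each $\omega\in\mathcal C$ attach a complex *amplitude* $a_\omega(t)$, with $a_{-\omega}=\bar a_\omega$. The intended values are

$$a_\omega=m\ \ (|\omega|\le\Omega),\qquad a_{\omega_i}=mv_i,\qquad a_{\omega_{ij}}=mv_iv_j. \tag{13}$$

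Write $[a_\omega^{(j)}]:=a_\omega^{(j)}a_{\nu-\omega}$, where $\nu$ is the frequency of the form being defined. We define quadratic forms $\Phi_\nu$ as follows.

| Type | $\Phi_\nu$ | $\nu$ |
|---|---|---|
| (a) | $a_{\omega+2}a_{-1}-a_\omega a_1$ | $\omega+1$, for $\omega=1,3,\dots,\Omega-2$ |
| (b) | $a_{\omega_{ij}}a_1-a_{\omega_i}a_{\omega_j}$ | $2\Omega+2^i+2^j$ |
| (c) | $a_{\omega_{pp}}a_{-\omega_i}-[a_{\omega_i}]$ | $\Omega+2^{p+1}-2^i-1$ |
| (d) | $\dot a_1a_{\omega_{p-1}}-[a_{\omega_2}]$ | $\Omega+2^{p-1}+1$ |
| (d) | $a_1^{(k)}a_{\omega_p}-[a_{\omega_1}]$ | $\Omega+2^p+1$ |
| (e) | $c_0[a_\Omega]+\sum c_i[a_{\omega_i}]+\sum c_{ij}[a_{\omega_{ij}}]$ | see below |
| (e) | $[\dot a_{\omega_i}]-[a_{\omega_j}]$ | see below |
| (f) | $\frac14a_1^{(k)}a_{\omega_1}$ | $\nu_*:=\Omega+3$ |

There is one form of type (e) for each algebraic equation $c_0+\sum c_iv_i+\sum c_{ij}v_iv_j=0$, and one for each equation $\dot v_i+\lambda v_i=v_j$. Each receives its own even frequency in $(\Omega+2^{p+1},2\Omega]$, which is possible for large $\Omega$.

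All the frequencies are even, positive and distinct. Every index $\nu-\omega$ arising from a bracket is odd and lies in $[-\Omega,\Omega]$. In each monomial of $\Phi_\nu$, the two indices add up to $\nu$. Complete the list by

$$\Phi_0=|a_1^{(k)}|^2,\qquad \Phi_{-\nu}=\bar\Phi_\nu ,$$

and let $\mathcal N$ be the set of all the frequencies.

**The plant and the cost.** For $\ell\in\mathcal C\cup\mathcal N$, let $F_\ell(s)$ be the Hermite interpolation polynomial that is congruent to $1$ modulo $(s-\mathrm i\ell)^N$, and to $0$ modulo $(s-\mathrm i\ell')^N$ for every other $\ell'\in\mathcal C\cup\mathcal N$. Let $d_F$ bound their degrees. With $D=d/dt$, define for a real function $\xi$

$$a_\omega=e^{-\mathrm i\omega t}F_\omega(D)\xi,\qquad \Psi=\sum_{\nu\in\mathcal N}F_\nu(D)\big(e^{\mathrm i\nu t}\Phi_\nu\big). \tag{14}$$

We have $e^{\mathrm i\omega t}a_\omega^{(j)}=(D-\mathrm i\omega)^jF_\omega(D)\xi$, so the explicit dependence on $t$ cancels in $\Psi$. The terms for $\nu$ and $-\nu$ are conjugate. Hence $\Psi$ is a real quadratic form in $\xi,\dots,\xi^{(2d_F+k)}$, and its coefficients are rational affine functions of $\theta$.

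Put $d=2d_F+k+2$ and

$$M_0(s)=\prod_{\omega\in\mathcal C}(s-\mathrm i\omega)^r,\qquad M(s)=(s+1)^dM_0(s),\qquad n=\deg M .$$

The plant is $M(D)\xi=u$, with state $x=(\xi,\dots,\xi^{(n-1)})^T$. It is controllable and has rational coefficients.

Let $\kappa\in(0,1]$ be a small rational number, to be fixed in §5. Define the symmetric matrix $P=P(\theta)$ by $x^TPx=\kappa\Psi$, and put $Q=-A^TP-PA$. Since $\Psi$ does not involve $\xi^{(n-1)}$, we have $PB=0$. So $P$ solves (3) with closed-loop matrix $A$, and it is optimal for (P) by Lemma 2.1. Moreover,

$$J_T(x_0,u)=x_0^TPx_0+\int_0^Tu^2\,dt-\kappa\Psi(T). \tag{15}$$

**Proof of Theorem 3.4(i).** We first slow down the given exact run $y^0$. Let $\sigma$ be a smooth staircase whose $j$-th step rises from $j-1$ to $j$ and is a stretched copy of one fixed smooth step. Make the $j$-th step so wide that the derivatives of $y^0\circ\sigma$ of orders $1,\dots,j$ are at most $1/j$ on it. Start it later than $4\max_{[0,j]}|y^0|$. By homogeneity in $\dot y$, the function $y(t)=y^0(\sigma(\log t))$ still solves $\Pi=0$. It satisfies

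$$\varphi\to\infty,\qquad |y|\le\tfrac14\log t\ \text{ for large }t,\qquad t^jy^{(j)}\to0\quad(j\ge1).$$

Now use (11). Then $\lambda_1\to k$, $\gamma_1\to k!$ and $\vartheta=\theta$, while the other original real unknowns tend to zero. So for large $t$, (12) has a smooth slack that is at least $R_0/2$. All the unknowns satisfy $v_i^{(j)}=O(t^{-j})$.

Let $b_\omega=b_{-\omega}$ be the intended amplitudes (13). Then $b_\omega^{(j)}=O(e^\varphi t^{k-j})$. Take $\xi=\sum_\omega e^{\mathrm i\omega t}b_\omega$. Since $M$ vanishes to order $k+1$ at each $\mathrm i\omega$,

$$u=M(D)\xi=O(e^\varphi/t)=O(t^{-3/4}),$$

so $u$ is square integrable at infinity.

By the interpolation conditions, $a_\omega-b_\omega$ and each of its derivatives are $O(e^\varphi t^{k-N})$. Evaluated on $b$, the forms of types (a)–(e) vanish, while $\Phi_0=4\Phi_{\nu_*}=(m^{(k)})^2$. As $m^{(k)}\sim k!\,e^\varphi$, we obtain

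$$\Psi=(k!)^2e^{2\varphi}\big(1+\tfrac12\cos\nu_*t+o(1)\big)\longrightarrow\infty .$$

Steer $x_0$ onto this trajectory in finite time, and apply (15). □

## 5 Recovering a Run from a Trajectory

This section proves Theorem 3.4(ii). The letters $C$ and $c$ denote positive constants that depend only on the construction of §4. They do not depend on $\theta$, $\kappa$, $x_0$ or $u$. We shall first choose a large constant $\tau_0$, and then a small $\kappa$.

Suppose $J(x_0,u)<x_0^TPx_0$. By (15), there are $E_0>0$ and $T_0$ such that

$$E(t):=E_0+\int_0^tu^2\,ds\le\kappa\Psi(t)\le\Psi(t)\qquad(t\ge T_0). \tag{16}$$

The function $\eta=M_0(D)\xi$ solves the stable equation $(D+1)^d\eta=u$. Each $(s-\mathrm i\omega)^rF_\omega$ is a multiple of $M_0$, so $e^{\mathrm i\omega t}a_\omega^{(r)}$ is a linear combination of $\eta,\dots,\eta^{(d-1)}$. Also, the polynomials $(s-\mathrm i\omega)^jF_\omega$ with $j<r$, together with the $s^jM_0$ with $j<d$, form a basis of the polynomials of degree less than $n$. Increase $T_0$ so that $E_0$ absorbs the transient of $\eta$. Then, for $t\ge T_0$,

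$$\int_{T_0}^t\sum_\omega|a_\omega^{(r)}|^2\le CE(t),\qquad |x(t)|\le C\sum_{\omega,\ j<r}|a_\omega^{(j)}(t)|+C\sqrt{E(t)}. \tag{17}$$

From now on $m:=a_1$, a complex function. A *factor* is an amplitude, or a derivative of one, that occurs in some $\Phi_\nu$. Let $\Lambda(t)$ be the sum of the moduli of all the factors. For an interval $K$ of length $\ell\ge1$, write $\|\cdot\|_K$ for the supremum norm and put

$$\rho_K=\ell^{\,r}\Big(\int_K\sum_\omega|a_\omega^{(r)}|^2\Big)^{1/2}.$$

By Taylor's formula, each $a_\omega$ is within $\rho_K$ on $K$ of a polynomial of degree at most $k$, and the same bound holds for their first $k$ derivatives.

The first lemma separates the frequencies. In it, $\sum_f$ runs over the factors of $\Phi_\nu$ only.

**Lemma 5.1** *Let $K\subset[T_0,\infty)$ have length $\ell\ge1$, and let $t\in K$ and $\nu\in\mathcal N$. Put $\Delta=\ell^{-N}\|\Lambda\|_K^2$ and $\Delta_\nu=\Delta+\rho_K(\rho_K+\sum_f\|f\|_K)$. Then*

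$$\min_K\Psi\le\|m^{(k)}\|_K^2+C\Delta,\qquad |\Phi_\nu(t)|\le C\|m^{(k)}\|_K^2+C\Delta_\nu. \tag{18}$$

*Moreover, there is a smooth $h_t$ supported in $K$, with $|h_t|\le C/\ell$ and $|\dot h_t|\le C/\ell^2$, such that*

$$\Big|\Phi_\nu(t)-\int h_t(s)e^{-\mathrm i\nu s}\Psi(s)\,ds\Big|\le C\Delta_\nu. \tag{19}$$

**Proof.** Fix a smooth probability density supported in $(0,1)$, and let $\chi$ be its rescaling to $K$. Let $h_t$ be $\chi$ times the reproducing kernel at $t$ of the polynomials of degree at most $2k$ in $L^2(\chi)$. Then $|h_t|\le C\chi$. For both $h=\chi$ and $h=h_t$, we have $\|h^{(j)}\|_K\le C\ell^{-j-1}$ for $j\le d_F$.

Integration by parts in (14) gives

$$\int he^{-\mathrm i\nu s}\Psi=\sum_{\nu'}\int e^{\mathrm i(\nu'-\nu)s}\,\Phi_{\nu'}\,F_{\nu'}(\mathrm i\nu-D)h=\int h\Phi_\nu+O(\Delta).$$

Indeed, apart from the identity term for $\nu'=\nu$, only derivatives of $h$ of order at least $N$ occur.

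Taking $h=\chi$ and $\nu=0$ gives $\int\chi\Psi\le\|m^{(k)}\|_K^2+C\Delta$. Taking $h=h_t$ and replacing each factor by its polynomial gives (19). Finally, $\Psi\ge0$ implies $|\int h_te^{-\mathrm i\nu s}\Psi|\le C\int\chi\Psi$, and (18) follows. □

Where $m=|m|e^{\mathrm i\psi}\ne0$, we normalize each factor $f=a_\omega^{(j)}$ by setting $\hat f=fe^{-\mathrm i\omega\psi}/|m|$. Put $v_i=\operatorname{Re}\hat a_{\omega_i}$. This defines $\delta,\lambda,Y,Z,\dots$ along the trajectory. Note that $\hat a_1=1$, and that $|\Phi_\nu|/|m|^2$ is the modulus of $\Phi_\nu$ evaluated on the normalized factors.

**Lemma 5.2** *There is $\epsilon_0>0$ with the following property. Suppose that at some time $m\ne0$, and that for some $\epsilon\le\epsilon_0$ every form of types (a)–(e) satisfies*

$$|\Phi_\nu|\le\epsilon|m|^2\Big(1+\sum_f|\hat f|\Big).$$

*Then at that time $\Lambda\le C|m|$ and $\hat a_{\omega_i}=v_i+O(\epsilon)$. Also $\dot m/m=\lambda+O(\epsilon)$ and $m^{(k)}/m=\gamma+O(\epsilon)$, and (9)–(10) hold with error $O(\epsilon)$.*

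**Proof.** The forms (a) give inductively $\hat a_\omega=1+O(\epsilon)$ for $|\omega|\le\Omega$. The forms (e) for $v_{p-1}=v_p=1$, followed by (b), give the same estimate at $\omega_{p-1}$, $\omega_p$ and $\omega_{pp}$.

Let $\Gamma=1+\max_i|\hat a_{\omega_i}|$. By (b) and (c),

$$\hat a_{\omega_{ij}}=\hat a_{\omega_i}\hat a_{\omega_j}+O(\epsilon\Gamma^2),\qquad \operatorname{Im}\hat a_{\omega_i}=O(\epsilon\Gamma).$$

The form for (12) then gives $\sum_i|\hat a_{\omega_i}|^2\le R_0^2+C\epsilon\Gamma^2$. Hence $\Gamma\le C$, and all the algebraic equations hold with error $O(\epsilon)$.

Each remaining form contains exactly one differentiated factor, multiplied by $1+O(\epsilon)$. That normalized factor is therefore bounded, and equals the corresponding $v_j$ up to $O(\epsilon)$. In particular $\dot m/m=\lambda+O(\epsilon)$, so $\dot\psi=O(\epsilon)$. Differentiating the definition of $v_i$ now gives $\dot v_i+\lambda v_i=v_j+O(\epsilon)$ for each differential equation. Since all the unknowns are bounded, eliminating the auxiliary ones changes the errors only by a constant factor. □

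A sudden expenditure of control energy could invalidate these equations for a time. To exclude this we argue backward in time, the direction in which $E$ decreases.

Let $\alpha=1/(4r^2)$. Call $t\ge T_0$ a *checkpoint* if $\mu:=|m(t)|>0$, $\delta(t)=1/\tau$ for some $\tau\ge\tau_0$, and

$$\Lambda\le\tau^{1/8}\mu,\qquad |m^{(k)}|\le\tau^{1/2-k}\mu,\qquad \sqrt E\le\tau^{1/8-k}\mu\qquad\text{on }[t,t+\tau^\alpha]. \tag{20}$$

**Lemma 5.3** *Let $\tau_0$ be sufficiently large, and then $\kappa$ sufficiently small. Let $t$ be a checkpoint. On $I=[\max(T_0,t-\tau/2),t]$ we have $m\ne0$ and $0<\delta\le4/\tau_0$, and the conclusions of Lemma 5.2 hold with $\epsilon=C\delta^{k-1}$. If $t-\tau/2\ge T_0$, then $t-\tau/2$ is again a checkpoint.*

**Proof.** Put $\ell=\tau^\alpha$, so that $\ell^r\le\tau^{1/8}$ and $\ell^{-N}=\tau^{-2r}$.

*The equations on $I$.* Let $t_*$ be the least point of $I$ such that the first two bounds in (20) hold on $[t_*,t+\ell]$ and

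$$|m|\ge\tau^{-1/32}\mu,\qquad \frac1{2\tau}\le\delta\le\frac4\tau\qquad\text{on }[t_*,t].$$

For $s\in[t_*,t]$ and $K=[s,s+\ell]$, (17) gives $\rho_K\le C\tau^{1/4-k}\mu$. Then (18) gives $|\Phi_\nu(s)|\le C\tau^{3/8-k}\mu^2$. So Lemma 5.2 applies with $\epsilon=C\tau^{7/16-k}$.

By (9), the derivative of $1/\delta$ is $1+O(\tau^2\epsilon)$, and $\dot m/m=O(1/\tau)$. Hence, on $[t_*,t]$,

$$\begin{gathered}1/\delta(s)=\tau+s-t+O(1/\tau),\qquad c\mu\le|m|\le C\mu,\\ \Lambda\le C\mu,\qquad |m^{(k)}|\le C\tau^{7/16-k}\mu.\end{gathered} \tag{21}$$

For large $\tau_0$, these estimates strictly improve the bounds that define $t_*$. By continuity, $t_*$ is the left end of $I$. This proves the first assertion. Assume from now on that $t-\tau/2\ge T_0$.

*The energy decreases.* By (17), some $K\subset[t-\tau/4,t]$ of length $\ell$ satisfies

$$\rho_K\le C\ell^r\big(E(t)\ell/\tau\big)^{1/2}\le C\tau^{-k}\mu .$$

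On this $K$, (18) and (21) allow $\epsilon=C\tau^{-k}$ in Lemma 5.2. The equation $\gamma=\delta^k\gamma_1$ then gives $\|m^{(k)}\|_K\le C\tau^{-k}\mu$. By (16) and (18),

$$E(t-\tau/4)\le C\tau^{-2k}\mu^2 .$$

Together with (21), this proves (20) at the time $t-\tau/2$, whose scale is $\tau/2+O(1/\tau)$. It remains to show that this scale is at least $\tau_0$. It suffices to prove $\tau>3\tau_0$.

*The scale cannot be small.* Polynomial approximation on $[t-1,t]$, with (17), (20) and (21), gives $|x(t)|\le C\mu$. So $E(t)\le C\kappa\mu^2$ by (16). Suppose $\tau\le3\tau_0$. Then $\rho_I\le\mu/\tau^2$, provided $\kappa$ is small in terms of $\tau_0$.

Let $a$ be the amplitude of the unknown $\delta_1$, and use the variable $\sigma=(\tau+s-t)/\tau\in[\frac12,1]$. Approximate $\sqrt\tau\,a/\mu$ and $m/\mu$ on $I$ by their polynomials $p_1(\sigma)$ and $p_2(\sigma)$. The equation $\delta=\delta_1^2$ and (21) give

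$$\sigma|p_1(\sigma)|^2-|p_2(\sigma)|^2=O(1/\tau)\qquad\text{on }[\tfrac12,1].$$

The left side is a polynomial of bounded degree in the real variable $\sigma$, so it is also $O(1/\tau)$ on $[-1,0]$. There both of its terms are non-positive. Thus $|p_2|^2=O(1/\tau)$ on $[-1,0]$, and hence on $[\frac12,1]$. For large $\tau_0$ this contradicts $|m|\ge c\mu$. □

It remains to find checkpoints from which to start.

**Lemma 5.4** *Let $\kappa$ be sufficiently small. There are arbitrarily late intervals $K$, each containing a checkpoint $t$, such that*

$$\min_K\Psi\le C|m(t)|^2\delta(t)^{2k}. \tag{22}$$

*Moreover, $\kappa\Psi-E$ has no finite limit at infinity.*

**Proof.** *A quiet interval.* We claim that there are arbitrarily late intervals $I=[T-L,T]$ such that, with $\bar E=E(T)$,

$$E\ge\bar E/2,\qquad |x|\le C(1+L)^r\sqrt{\bar E}\qquad\text{on }I. \tag{23}$$

We use $\|e^{At}\|\le C(1+t)^{r-1}$. If $E$ is bounded, then $I=[L,2L]$ works for all large $L$.

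Otherwise choose $t_j$ with $t_0=0$ and $E(t_j)=2^jE_0$, and let $l_j=1+t_{j+1}-t_j$. The sequence $l_j2^{j/(4r)}$ tends to infinity, so it equals its running maximum for infinitely many $j$. For such $j$, and $i\le j$, we have $1+t_{j+1}-t_i\le Cl_j2^{(j-i)/(4r)}$. Variation of constants and the Cauchy–Schwarz inequality give, on $[t_j,t_{j+1}]$,

$$|x|\le Cl_j^r\Big(2^{j/4}|x_0|+\sum_{i\le j}2^{(j-i)/4}\sqrt{2^iE_0}\Big).$$

For large $j$ this is at most $Cl_j^r\sqrt{2^jE_0}$, which proves (23).

By (16) and (23), $(1+L)^{2r}\ge c/\kappa$. So $\ell:=L^{1/(4r)}$ is as large as we wish when $\kappa$ is small. By (17), some $K\subset I$ of length $\ell$ has

$$\rho_K\le C\ell^r(\bar E\ell/L)^{1/2}\le C\sqrt{\bar E}/\ell .$$

For this $K$, (23) gives $\Delta\le C\ell^{8r^2-N}\bar E\le C\bar E/\ell^2$. Put $G=\|m^{(k)}\|_K$. From (16) and (18) we obtain

$$\bar E\le4G^2,\qquad \min_K\Psi\le2G^2,\qquad \rho_K\le CG/\ell. \tag{24}$$

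*A checkpoint.* By the Remez inequality, a polynomial of degree at most $k$ is below $c$ times its maximum modulus on at most a fraction $O(c^{1/k})$ of $K$. So there is $t$ in the left half of $K$ such that

$$\|f\|_K\le C(|f(t)|+\rho_K)\qquad\text{for every factor }f. \tag{25}$$

In particular $|m^{(k)}(t)|\ge cG$. Markov's inequality gives $G\le C\ell^{-k}\|m\|_K+C\rho_K$, and hence $\mu:=|m(t)|\ge c\ell^kG$.

By (18), (24) and (25), Lemma 5.2 applies at $t$ with $\epsilon=CG/(\ell\mu)$. With (25), it gives $\|\Lambda\|_K\le C\mu$. The equation for $\gamma$ gives $cG/\mu\le C|\delta(t)|^k+C\epsilon$, so

$$G\le C\mu|\delta(t)|^k. \tag{26}$$

Since $\delta(t)$ is bounded, it follows that $\epsilon\le C|\delta(t)|/\ell$. The equation $\delta=\delta_1^2+O(\epsilon)$ then forces $\delta(t)>0$.

Markov's inequality also gives $|\dot a_\omega(t)|\le C\mu/\ell$ for every $\omega$, so $|\dot\delta(t)|\le C/\ell$. By (9), $\tau:=1/\delta(t)\ge c\sqrt\ell$, which is as large as we wish. In the other direction, (23), (24) and (26) give $\tau^k\le C\mu/G\le C\ell^{4r^2}$. Hence $\tau^\alpha\le C\ell^{1/k}\le\ell/2$, and $[t,t+\tau^\alpha]\subset K$. The bounds (20) and (22) now follow from (24), (26) and $\|\Lambda\|_K\le C\mu$.

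*No finite limit.* Here we use the form (f). By Lemma 5.2, $|a_{\omega_1}(t)|=|m^{(k)}(t)|+O(G/\ell)$. So $|\Phi_{\nu_*}(t)|\ge cG^2$, and (25) gives $\Delta_{\nu_*}\le CG^2/\ell$. By (19),

$$\Big|\int h_te^{-\mathrm i\nu_*s}\Psi\,ds\Big|\ge cG^2. \tag{27}$$

Suppose that $\kappa\Psi-E$ has a finite limit $E_1$, which is non-negative by (16). Then $\Psi=\Psi_0+o(1)$, where $\Psi_0=(E+E_1)/\kappa$ is nondecreasing and at most doubles on $K$. By (24), $\Psi_0\le4G^2+o(1)$ on $K$. One integration by parts bounds the left side of (27) by $CG^2/\ell+o(1)$, where $o(1)$ tends to zero as $K$ moves to infinity. Since $\ell$ is large and $G^2\ge E_0/4$, this is a contradiction. □

**Proof of Theorem 3.4(ii).** Fix $\tau_0$ and $\kappa$ as in Lemmas 5.3 and 5.4. Start from any checkpoint and apply Lemma 5.3 repeatedly. Each full step moves back by at least $\tau_0/2$, so we reach $T_0$. Since checkpoints occur arbitrarily late, the conclusions of Lemma 5.2 hold on all of $[T_0,\infty)$, with $\epsilon=C\delta^{k-1}$ and $0<\delta\le4/\tau_0$.

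The derivative of $1/\delta$ then lies in $[\frac12,2]$. So $\delta$ is of exact order $1/t$, and $\epsilon=O(t^{1-k})$. Put $y=Y/\delta$, which is $O(t)$. By (9) and (10),

$$\dot y=Z+O(t^{3-k}),\qquad \Pi(\theta,y,\dot y)=O(t^{d_\Pi+3-k})=O(t^{-\beta}).$$

Similarly,

$$\frac{d}{dt}\log(|m|\delta^k)=\lambda-k\delta+O(t^{2-k})=\dot\varphi+O(t^{3-k}).$$

As $k\ge5$, the difference $\log(|m|\delta^k)-\varphi$ is bounded.

Since $u$ is admissible, (15) shows that $\kappa\Psi-E$ has a limit in the extended reals. By (16) and Lemma 5.4, the limit is $+\infty$. Hence $\Psi\to\infty$, and (22) shows that $\varphi$ is unbounded above. Thus $y$ is a $\beta$-run. □

## 6 Randomized Controls

The construction of §4 relies on the oscillating part of the cost, which can be removed by averaging over two trajectories. We now show that such averaging changes the problem completely.

A *mixed control* is a probability distribution on finitely many controls. Its cost is $\lim_T\mathbb EJ_T$, and it is admissible if this limit exists in $[-\infty,+\infty]$. Write $z=(x,u)$ and $W=\mathrm{diag}(Q,R)$, and consider the condition

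$$z^*Wz>0\quad\text{for all complex }z\ne0\text{ with }Ax+Bu=sx,\ \operatorname{Re}s>0. \tag{28}$$

This is a strict version of the right half-plane inequality discussed by Willems [17, 18]. It is semialgebraic in the data.

**Theorem 6.1** *Let $R\succ0$, and suppose that no eigenvector of $A$ with eigenvalue in the open right half-plane lies in $\ker Q$. The problem with mixed controls is well-posed if and only if (28) holds. In that case (P) is feasible, and both the mixed problem and (LQ) have the value $x_0^TP^*x_0$. Otherwise, from every $x_0$, a fair coin toss between two controls gives the cost $-\infty$.*

**Proof.** Suppose that (28) fails at $(s,z)$. If $z^*Wz<0$, the complex trajectory $e^{st}z$ has cost $-\infty$.

If $z^*Wz=0$, then $Wz\ne0$ by the hypothesis on $Q$. By controllability, the vectors $(((s-h)I-A)^{-1}Bv,\,v)$, with $0<h<\operatorname{Re}s$ and $s-h$ not an eigenvalue, span the whole space. So one of them, say $z_1$, can be scaled to satisfy $z_1^*Wz=-1$. The trajectory $e^{st}(z+e^{-ht}z_1)$ then has cost $-\infty$.

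In either case, steer $x_0$ onto the real or the imaginary part of the trajectory, each with probability $\frac12$.

Now assume (28). Let $\mathcal L_\sigma$ be $\mathcal L$ with $A$ replaced by $A-\sigma I$. The strict Kalman–Yakubovich–Popov lemma [12] states that $\mathcal L_\sigma(P)\succ0$ is solvable when $R\succ0$ and the inequality in (28) holds on the line $\operatorname{Re}s=\sigma$. (A preliminary feedback removes any eigenvalues of $A$ from that line.) So for each $\sigma>0$, Lemma 2.1 gives a greatest solution $P_\sigma$ of $\mathcal L_\sigma(P)\succeq0$.

Steering to and from the origin in unit time bounds $P_\sigma$ above and below, uniformly for $\sigma\le1$. Every limit point as $\sigma\downarrow0$ solves (3), with closed-loop spectrum in the closed left half-plane. Hence (P) is feasible and $P_\sigma\to P^*$.

Take an admissible mixed control whose cost is less than $+\infty$, so that $\mathbb EJ_T\le C_0$ for all $T$. Since $R\succ0$, Gronwall's inequality shows that

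$$\sigma_0:=\inf\Big\{\sigma>0:\int_0^\infty e^{-2\sigma t}\,\mathbb E|z|^2dt<\infty\Big\}$$

is finite. Suppose $\sigma_0>0$. Choose $0<\sigma_-<\sigma_0<\sigma_+$, $c_0>0$ and $P$ with $\mathcal L_{\sigma_\pm}(P)\succeq c_0I$. Let $w(0)=1$, with $\dot w=-2\sigma_-w$ up to a time $T$ and $\dot w=-2\sigma_+w$ afterwards. Integrating the matrix inequality along the trajectories gives

$$c_0\int_0^\infty w\,\mathbb E|z|^2dt\le\int_0^\infty(-\dot w)\,\mathbb EJ_t\,dt-x_0^TPx_0\le C_0-x_0^TPx_0 .$$

Letting $T\to\infty$ contradicts $\sigma_-<\sigma_0$. So $\sigma_0=0$.

For every $\sigma>0$, Lemma 2.1 applied to $e^{-\sigma t}z$ now yields

$$x_0^TP_\sigma x_0\le2\sigma\int_0^\infty e^{-2\sigma t}\,\mathbb EJ_t\,dt .$$

Letting $\sigma\downarrow0$ gives $x_0^TP^*x_0\le\lim_T\mathbb EJ_T$. By Lemma 2.1, ordinary controls already approach this bound. □

Under the hypotheses of the theorem, a negative semidefinite solution $P$ of (3) implies (28). Indeed, for $z$ as in (28),

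$$z^*Wz=|R^{1/2}u+R^{-1/2}B^TPx|^2-2\operatorname{Re}s\;x^*Px\ge0 .$$

Equality would force $Px=0$, $u=0$ and $Ax=sx$. Then $Qx=0$ by (3), which is excluded.

## 7 Examples

We return to the two examples of §1. In each, the stated matrix solves (3) and has closed-loop eigenvalues $\pm\mathrm i$, so it is optimal for (P).

**Example 7.1** In Example 1.1,

$$J_T=\tfrac12x_1(0)^2+\int_0^Tu^2dt-\tfrac12x_1(T)^2 .$$

Suppose $J<\frac12x_1(0)^2$. Then $x_1(T)^2>2\int_0^Tu^2$ for all large $T$, so $x_1$ eventually has one sign. The dynamics give

$$x_1(T)+x_1(T-\pi)=\int_{T-\pi}^T\sin(T-t)\,u(t)\,dt .$$

Hence $x_1(T)^2\le\frac\pi2\int_0^Tu^2$ for large $T$, a contradiction. Therefore $V(x_0)=\frac12x_1(0)^2$.

For $x=(1,s)^T$ and $u=s^2+1$, however, $z^*Wz=|s^2+1|^2-\operatorname{Re}s$. This is negative at $s=\mathrm i+\sigma$ for small $\sigma>0$. So (28) fails, and (3) has no negative semidefinite solution. By Theorem 6.1, one coin toss lowers the value to $-\infty$.

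**Example 7.2** In Example 1.2, the trajectory $x_1=e^{t/2}$ has $u=\frac54e^{t/2}$ and running cost $-\frac7{16}e^t$. Hence $V\equiv-\infty$.

## 8 Concluding remarks

For the free-endpoint problem with an indefinite weight, we have determined the exact descriptive complexity of well-posedness. It is coanalytic, and every coanalytic subset of $[0,1]$ occurs along a segment of weights for one fixed single-input plant. Consequently no Borel test characterizes it. With mixed controls, under the hypotheses of Theorem 6.1, one frequency test and one SDP determine both well-posedness and the value.

The definition of admissibility matters. If the limit in (1) is replaced by an upper limit and $R\succ0$, the ill-posed weights form an $F_\sigma$ set. Indeed, a weight is then ill-posed if and only if, for some integer $j$, there is $u$ with $\|u\|_{L^2(0,j)}\le j$ and $J_T(0,u)\le-1$ for all $T\ge j$. For each $j$ this condition is closed, by Gronwall's inequality and weak lower semicontinuity. The question whether some control makes $J_T\to-\infty$ does not depend on this choice, and by Theorem 3.1 it is also non-Borel.

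Our plant has a very large dimension, and the closed-loop matrix of the SDP solution has eigenvalues on the imaginary axis. We do not know the least dimension in which well-posedness is non-Borel, or whether it can be non-Borel without such eigenvalues.
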